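# Noisy 3-XOR Hardness Implies a Polynomial Workload Gap for Half-Approval Votes from Nearly Balanced Crowds

Claude

*Autonomous unpublished manuscript*

**Abstract:** In $K$-approval crowdsourcing, workers select $K$ of $D$ alternatives, and the answers must be inferred without knowing who is reliable. Kim, Lee and Jung analyzed an iterative algorithm for this model on random regular assignments. For $K=D/2$, the workload required by their phase transition condition stays bounded as $D$ grows. In this paper, we bound what any algorithm can do when reliable workers barely outnumber malicious ones. Let $\varepsilon$ be small, let $D$ be a large even constant, and let $K=D/2$. Give each task to $\lfloor(2/3-\varepsilon)\log_2D\rfloor$ workers, each always right or always wrong. We prove that $D^{1/3+2\varepsilon}$ tasks per worker suffice to classify almost all workers. However, if random noisy 3-XOR is hard, no polynomial-time algorithm does appreciably better than guessing with up to $D^{1/2-\varepsilon}$ tasks per worker. Without any hardness assumption, we also find the exact phase transition for every $(D,K)$, for two-type crowds with vanishing imbalance and sufficiently large workload.

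**Keywords:** crowdsourcing; approval voting; average-case reductions; phase transitions

## 1. Introduction

Labels collected from a crowd are cheap but unreliable, so platforms give each task to several workers and weigh their responses against each other. In $K$-approval voting, a response is a set of $K$ of the $D$ alternatives. Kim, Lee and Jung [1] proposed a model and an iterative algorithm for such responses, where each task goes to $l$ workers and each worker receives $r$ tasks.

Their guarantee has two conditions. The crowd must be better than random on average, by any positive margin, and a parameter $T$ must exceed 1. For $K=D/2$, the second condition holds once $(l-1)(r-1)$ exceeds a constant that does not depend on $D$. This raises the question of how small the workload $r$ can really be when the margin is small.

In this paper, we show that the answer depends on the available computation. Take $\varepsilon$ small, $D$ large and even, $K=D/2$, and $l=\lfloor(2/3-\varepsilon)\log_2D\rfloor$. Suppose that each worker is always right or always wrong, and that the two types are nearly balanced. As the number of tasks grows with $D,l,r$ fixed, we prove the following.

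| Workload | Outcome |
|---|---|
| $r\le D^{1/3+\varepsilon}$ | The advantage of every estimator of the answers vanishes with the imbalance (Theorem 3). |
| $D^{1/3+2\varepsilon}\le r\le D^{1/2-\varepsilon}$ | Maximum likelihood classifies almost all workers (Theorem 2). If noisy 3-XOR is hard, every polynomial-time algorithm stays near chance on both workers and answers (Theorem 1). |
| $(l-1)(r-1)>D-1$ | Belief propagation keeps a fixed advantage for arbitrarily small positive imbalance (Theorem 3). |

The middle row is the main contribution. The model is symmetric under all permutations of the alternatives, and its ballots are unstructured random sets. Nevertheless, we show that its ballots can be generated exactly, mostly from noisy parities of three or four workers. A polynomial gap persists for noisy workers, for example with reliabilities $0.92$ and $0.08$. It also extends to the mixed formats of [1]: if a small fraction of the tasks are binary, their answers are almost determined by the data but, under the same assumption, cannot be predicted efficiently.

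The paper is organized as follows. Section 2 reviews earlier work, and Section 3 gives the setup. Section 4 describes the reduction, Section 5 states and proves the bounds, and Section 6 concludes. Appendix A contains the remaining proofs.

## 2. Related Work

The model of [1] descends from that of Dawid and Skene [2], and its algorithm extends that of Karger, Oh and Shah [3]. For binary tasks, Ok et al. [4] proved that belief propagation is optimal when $l$ is large enough, so there is no computational gap in that range. Schmidt and Zdeborová [5] found regions of the dense binary model where approximate message passing is suboptimal. Their result concerns that particular algorithm.

For sparse inference problems in general, the Kesten–Stigum bound is conjectured to mark the computational threshold. Liu, Mohanty and Raghavendra [6] gave algorithms above it and asked for distribution-preserving reductions between such problems. Evidence for hardness in block models comes from low-degree polynomials [7,8]. Planted-clique reductions [9] apply when model parameters grow with the input. We know of no earlier reduction-based lower bound for crowdsourcing with a fixed number of alternatives and bounded degrees.

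Our hardness assumption is of the kind introduced in [10–12]. Two ideas in our reduction have clear precedents. Feldman, Perkins and Vempala [13] used a Fourier expansion to extract noisy parities from a planted constraint problem. We go in the opposite direction, which requires reproducing all Fourier levels at once. Flipping whole clusters of tied variables is the device behind the Edwards–Sokal coupling [14].

Theorem 3 follows the information-contraction approach to reconstruction on trees and hypertrees [15,16]. For the Potts model, the Kesten–Stigum bound was recently shown to be exact for three states and for four ferromagnetic states [17]. It is not exact for five or more [18]. In our setting, an inequality for a single approval ballot (Lemma A1) yields exactness for any number of alternatives when the workload is large enough.

## 3. Setup

### 3.1. Problem Definition

There are $m$ tasks and $n$ workers, with $ml=nr$. Each task has $l$ *positions*, and each worker has $r$ *slots*. The assignment is a uniformly random bijection between positions and slots, which is the pairing model of [1]. Write $\hat l=l-1$ and $\hat r=r-1$.

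The correct answers $t_i\in[D]$ are independent and uniform. A ballot of worker $j$ contains the correct answer with probability $p_j$, and its other entries are chosen uniformly among the wrong alternatives. Ballots are independent given the answers and reliabilities.

An algorithm sees the assignment and the ballots, and it knows the model parameters. Its *accuracy* is $\frac1m\sum_i\mathbb P(\hat t_i=t_i)$. All parameters are fixed while $m\to\infty$. Logarithms are natural unless a base is shown.

### 3.2. Worker Model

Let $\kappa=K/D$. Workers have independent types $s_j\in\{+1,-1\}$, reliable or malicious, with

$$\mathbb P(s_j=1)=\frac{1+\nu}{2},\qquad p_j=\kappa+s_j\chi\sqrt{\kappa(1-\kappa)}.$$

Here $\nu\ge0$ is the *imbalance*, and $\chi\in(0,1]$ is such that both reliabilities lie in $[0,1]$. Put $\rho=\chi^2$. Every $\nu>0$ satisfies the condition $\mathbb E p_j>K/D$ of [1]. Equivalently, each worker is *certified* with probability $\nu$. Certified workers have type $+1$, and the others have uniform types.

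Encode a ballot $A$ by the vector $\xi$ with entries $\xi_a=(\mathbb I(a\in A)-\kappa)/\sqrt{\kappa(1-\kappa)}$. Let $\mathbb P_0$ be the law of independent uniform ballots. Then

$$\sum_a\xi_a=0,\qquad \mathbb E_0\xi_a=0,\qquad \mathbb E_0\xi_a^2=1,\qquad \mathbb E_0\xi_a\xi_{a'}=-\frac1{D-1}\quad(a\ne a').$$

Given the answer $t$ and the type $s$, a ballot has density

$$1+\chi s\,\xi_t \tag{1}$$

with respect to $\mathbb P_0$. When $K=D/2$, the vector $\xi$ is a balanced sign vector.

### 3.3. Hardness Assumption

Let $z\in\{\pm1\}^N$ be uniform. A *noisy 3-XOR equation with bias $b$* consists of independent uniform indices $u_1,u_2,u_3\in[N]$ and the value $z_{u_1}z_{u_2}z_{u_3}e$. Here $e$ is an independent random sign with mean $b$.

**Assumption 1.** *For all constants $b\in(0,1)$ and $C$, every randomized polynomial-time algorithm given $N\log^CN$ independent equations recovers $z$ with probability $o(1)$.*

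The polynomial-time algorithms known to us need $N^{3/2-o(1)}$ equations. The assumption concerns uniformly random equations only.

The gap will be proved for $\varepsilon\in(0,1/6)$, even $D\ge D_0(\varepsilon)$, rational $\chi$ and $\nu$, and

$$K=D/2,\qquad 7\le l\le(2/3-\varepsilon)\log_2D,\qquad r\le D^{1/2-\varepsilon},\qquad 0\le\nu\le D^{-3}. \tag{2}$$

## 4. Algorithms

In this section, we assume (2) and construct a crowdsourcing instance from noisy equations. Fix a rational $b\in(0,1)$ such that $\beta:=b^2\ge2^{-\varepsilon/4}$.

### 4.1. Generating the Ballots of One Task

Let $s\in\{\pm1\}^l$ be the types at the positions of a task, and write $s^S=\prod_{h\in S}s_h$. By (1), its ballots $\xi=(\xi_{ha})$ have a law $\mathbb P_s$ with density

$$L_s(\xi)=\frac1D\sum_{a=1}^D\prod_{h=1}^l(1+\chi s_h\xi_{ha})=\sum_{S\subseteq[l]}\chi^{|S|}c_S(\xi)s^S,\qquad c_S(\xi)=\frac1D\sum_{a}\prod_{h\in S}\xi_{ha}. \tag{3}$$

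Here $c_\emptyset=1$ and $|c_S|\le1$. Since ballots are balanced, $c_S=0$ when $|S|=1$.

We reproduce each level $w=|S|$ of (3) using a *layout*. A layout is a list of subsets of $[l]$, called *checks*, together with a family $\mathcal F$ of sets of checks. For $I\in\mathcal F$, let $S_I$ be the symmetric difference of the checks in $I$.

**Level $w=2$.** There is one check, of size two. The only member of $\mathcal F$ consists of this check.

**Levels $3\le w\le l$.** Put $(\tau,k)=(1,1)$ for $w=5$ and $(\tau,k)=(2,0)$ for $w=6$. For all other $w$, take $\tau\in\{0,1,2,3\}$ with $\tau\equiv w+1\pmod 4$, and put $k=(w-1-3\tau)/2$. In these other cases, $k\ge0$ and $\tau+k$ is odd.

Choose one position as the *hub*. Among the other positions choose disjoint *petals*: $\tau$ of size three and $d=\lfloor(l-1-3\tau)/2\rfloor\ge k$ of size two. Each petal together with the hub is a check. A member of $\mathcal F$ consists of all $\tau$ larger checks and any $k$ smaller ones.

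The hub lies in $S_I$ exactly when $\tau+k$ is odd. Hence the sets $S_I$ have size $w$. They are distinct, and $|\mathcal F|=\binom dk$.

To draw a *random layout*, choose level 2 with probability $\alpha_2=1/(400r)$ and each level $3\le w\le l$ with probability $\alpha_w=1/(4l)$. Then permute the positions uniformly. With the remaining probability, which exceeds $0.74$, the layout is empty.

The *hint* of a check $C$ is $y_C=s^Ce_C$, where the $e_C$ are independent signs with mean $\beta$. For a layout of level $w$, define

$$G(\xi,y)=\frac{\chi^w\binom lw}{\alpha_w|\mathcal F|}\sum_{I\in\mathcal F}\beta^{-|I|}\,c_{S_I}(\xi)\prod_{C\in I}y_C. \tag{4}$$

Put $G=0$ for the empty layout. Let $\mathcal G$ be the set of $\xi$ for which $|G(\xi,y)|\le1$ for every layout and every $y$. Let $\alpha_0=\mathbb P_0(\mathcal G^c)$.

**Lemma 1.** *Under (2), $\alpha_0\le\exp(-D^\varepsilon/4)$.*

The proof is given in Appendix A.1.

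**Lemma 2.** *For every $s$, the following procedure produces ballots with law exactly $\mathbb P_s$.*

- *With probability $\alpha_0$, call the task exceptional and sample from $\mathbb P_s(\cdot\mid\mathcal G^c)$.*
- *Otherwise, draw a random layout and its hints $y$. Sample with density $1+G(\xi,y)$ with respect to $\mathbb P_0(\cdot\mid\mathcal G)$.*

*Moreover, $L_s\le2$ on $\mathcal G$.*

**Proof.** Negating the ballot at position $h$ has the same effect on (4) as negating $y_C$ for all $C\ni h$. Thus $\mathcal G$ is invariant under this operation, and $\mathbb E_0[c_S;\mathcal G]=0$ for $S\neq\emptyset$. It follows that $1+G$ is a probability density as claimed, and that $\mathbb P_s(\mathcal G^c)=\alpha_0$.

The mean of $\beta^{-|I|}\prod_{C\in I}y_C$ is $s^{S_I}$. After the random permutation, each $S_I$ is a uniform $w$-subset. Averaging over the layout and the hints therefore gives $\mathbb E[1+G(\xi,y)]=L_s(\xi)$ for every $\xi$. Both claims follow. □

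### 4.2. Generating the Whole System

We now obtain the hints from equations on $N=n$ variables. The assignment is drawn gradually. To *fill* an empty position is to match it to a uniformly random free slot.

Some pairs of workers will be *tied*. The connected components of the graph of ties are *clusters*. A worker is *pinned* if its cluster contains one of the *seeds* defined below. Each unpinned cluster will be flipped by one unknown bit of $z$.

One run uses a batch of $\lceil n\log^{12}n\rceil$ equations, prepared as follows. In the first half, multiply every value by a fresh sign of mean $b$. In the second half, pair equations with the same third index, multiply their values, and drop that index. Conditionally on their number, this gives independent equations of lengths three and four, with uniform indices and bias $\beta$. Sort them by length and first index, and put $\Lambda=\lceil\log^2n\rceil$.

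A *predictor* is a randomized polynomial-time algorithm with output in $[-1,1]$. It sees the assignment and the ballots of all tasks except task 1.

**Algorithm 1.** Reduction from noisy equations.

**Input:** a batch, a predictor $f$, a nonempty $S\subseteq[l]$, and distinct indices $v_h\in[n]$ for $h\in S$.

1. Draw the certified workers and provisional types $s^0$ as in Section 3.2. For each task other than task 1, decide whether it is exceptional. If it is not, draw its layout. All checks start *open*, and all positions start *unsettled*.

2. Fill all hubs, all positions of exceptional tasks, and all positions of task 1. The seeds are the certified workers and the workers of exceptional tasks.

3. Repeat the following while possible, giving priority to (a).
   - (a) Take an open check with exactly two unsettled positions. Fill whichever of the two are empty, tie their workers, and close the check.
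   - (b) Take a slot of a pinned worker that is free or lies in an unsettled position. If it is free, match it to a uniformly random empty position. Declare its position settled.

4. Give the unpinned clusters distinct names in $[n]$. For $h\in S$, the cluster at position $h$ of task 1 receives the name $v_h$.

5. Process the open checks in turn. Each has three or four unsettled positions, of which only the hub can already be filled. If none is filled, fill one. Let $v$ be the name of the cluster at this filled position.

   Read unused equations with first index $v$ and length equal to the number of unsettled positions. For each of the other indices, choose a uniform number in $[\Lambda r]$. Interpret it as a slot of the cluster with that name. Accept the first equation for which these slots exist, are free, and are distinct. Match them in order to the empty positions of the check.

6. Fill all remaining positions. For a closed check, let the hint be $(s^0)^C$ times a fresh sign of mean $\beta$. For an open check, let it be $(s^0)^C$ times the value of its accepted equation. Generate the ballots by Lemma 2, using $s^0$ on exceptional tasks.

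**Output:** the value of $f$, multiplied by the provisional types at the positions $S$ of task 1.

A *move* is an execution of (b), together with the execution of (a) that follows if the newly settled position lies in a petal. Every other execution of (a) is a move by itself. Thus a move creates at most one tie.

The run *aborts*, with output 0, in any of these cases:

- (A1) fewer than $2m/3$ layouts are empty, or more than $2\alpha_2m$ have level 2;
- (A2) Step 3 needs more than $J=\lfloor n/(100l)\rfloor$ moves;
- (A3) a cluster has more than $\Lambda$ workers;
- (A4) the workers of task 1 are not in $l$ distinct unpinned clusters;
- (A5) the equations run out.

## 5. Analysis of Algorithms

### 5.1. Quality of Workers

The entropy quality of [1] is the relative entropy of $\mathrm{Bernoulli}(p_j)$ from $\mathrm{Bernoulli}(\kappa)$. For $K=D/2$, it is the same for both worker types and for every $D$. It equals one bit when $\chi=1$.

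Substituting our crowd into the definition of $T$ in [1] gives $T\ge\frac8{25}\rho^2\hat l\hat r$. Hence $T$ is far above 1 throughout the gap below. The numerical error bound of [1], in the limit of many iterations, exceeds 1 under (2). Our results therefore concern the location of the transition and do not contradict that bound.

### 5.2. Bounds on the Average Accuracy

**Theorem 1.** *Assume (2) and Assumption 1. Every randomized polynomial-time algorithm has accuracy at most*

$$\frac1D+\frac1{D^2}+o(1).$$

*Every such algorithm finds the types of an expected fraction of at most $\frac12+\frac1D+o(1)$ of the workers.*

**Theorem 2.** *Assume (2) and*

$$r\ge\frac{D\log^3D}{(1+\rho)^l}. \tag{5}$$

*With probability $1-o(1)$, maximum likelihood finds the types of all but $D^{-6}n$ workers. There is an estimator of the answers with accuracy at least $(1+\chi)^l/(3D)-o(1)$.*

Take $\chi=1$, $\varepsilon<1/18$, and the largest $l$ allowed by (2). Both theorems then apply for $D^{1/3+2\varepsilon}\le r\le D^{1/2-\varepsilon}$. The attainable accuracy is at least of order $D^{-1/3-\varepsilon}$, while efficient algorithms stay at about $D^{-1}$. More generally, if $\rho>2^{3/4}-1$ and $\varepsilon$ is small enough, the two theorems overlap on a polynomially wide range of $r$.

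In this range even the true types do not determine an answer with $D$ alternatives. They do almost determine a binary answer, which gives a stronger contrast for mixed formats.

**Corollary 1.** *Assume (2) and (5). Let each task independently have format $(2,1)$ with probability $D^{-4}$, and format $(D,D/2)$ otherwise. Each worker has the same reliability, and hence the same entropy quality, on both.*

*On the binary tasks, some estimator has accuracy at least $1-e^{-\rho l/2}-lD^{-2}-o(1)$. Under Assumption 1, every polynomial-time algorithm has accuracy at most $\frac12+\frac1D+o(1)$ on them.*

### 5.3. Proof of Theorem 1

The proof has three parts. First, Algorithm 1 produces the correct distribution and rarely aborts. Second, this implies that no product of the types on task 1 can be predicted. Last, an advantage on answers or workers would predict such a product.

Below, $s^S$ refers to the positions of task 1. Write $Z$ for the output of Algorithm 1, and put $z^v=\prod_{h\in S}z_{v_h}$.

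**Lemma 3.** *For every $z$ and $v$,*

$$\big|\mathbb E[Z\,z^v]-\mathbb E[f\,s^S]\big|\le\mathbb P(\mathrm{abort}),$$

*where the second expectation is taken in the crowdsourcing model.*

**Proof.** Extend the lists of equations indefinitely, which changes the run only on (A5). On the other aborts, complete the assignment uniformly and generate the ballots from $s=s^0$, for the purposes of this proof.

Every matching operation gives a chosen position a uniform free slot, or gives a chosen slot a uniform empty position. This includes Step 5. Indeed, after Step 3 all free slots belong to unpinned clusters, and every ordered tuple of distinct free slots is proposed with the same probability. The final assignment is therefore uniform and independent of the choices in Step 1.

Define $s_j=s_j^0$ for pinned workers, and $s_j=s_j^0z_u$ for workers in the cluster named $u$. Steps 2–5 never inspect $s^0$. Conditionally on those steps and on the certified set, the uncertified workers thus have independent uniform types under $s$. Certified workers are pinned, so they keep type $+1$.

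Settled positions hold pinned workers. In a closed check, the two positions used in (a) lie in one cluster, so $s^C=(s^0)^C$. In an open check, $s^C/(s^0)^C$ is exactly the product of secret bits in the accepted equation. Acceptance does not inspect values, and no equation is used twice. Hence all hints have the law required by Lemma 2. Exceptional tasks contain only pinned workers, so their ballots are also correct.

The generated instance and $s$ therefore have the law of the model. Unless the run aborts, $Zz^v=fs^S$. □

**Lemma 4.** *Under (2), $\mathbb P(\mathrm{abort})\le\frac12D^{-2}+o(1)$, uniformly in $z$ and $v$. This remains true if tasks are exceptional with any probability at most $2D^{-4}$.*

The proof is given in Appendix A.2.

**Lemma 5.** *Under (2) and Assumption 1, every predictor $f$ and every nonempty $S\subseteq[l]$ satisfy*

$$\limsup_{m\to\infty}\big|\mathbb E[f\,s^S]\big|\le D^{-2}.$$

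**Proof.** Suppose not. After replacing $f$ by $-f$ if necessary, $\mathbb E[fs^S]\ge D^{-2}$ for infinitely many $n$. For large such $n$, Lemmas 3 and 4 give $\mathbb E[Zz^v]\ge D^{-2}/3$ for every $z$ and $v$.

Take $\lceil\log^2n\rceil$ independent batches. For each tuple $v$, run Algorithm 1 on every batch and take the sign of the sum. For a fixed tuple, the runs are independent given $z$. By Hoeffding's inequality, the sign differs from $z^v$ with probability $e^{-\Omega(\log^2n)}$.

There are at most $n^l$ tuples, so all signs are correct with probability $1-o(1)$. This union bound allows the same batches to be reused for different tuples. Two tuples differing in one entry reveal a product $z_uz_{u'}$. We thus obtain $z$ up to a global sign, which we guess.

Since $D,l,r$ are constants, the procedure takes polynomial time. Its rational probabilities can be sampled with negligible error. It uses at most $n\log^{15}n$ equations and succeeds with probability $1/2-o(1)$, contradicting Assumption 1. □

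Now take any polynomial-time algorithm for the answers or the types. By relabeling at random, we may assume that it treats all tasks and positions alike. Let $\mathbb E'$ refer to the experiment in which the ballots $\xi$ of task 1 are replaced by independent uniform ballots. A predictor can simulate this experiment.

By (1) and Lemma 5,

$$\mathbb P(\hat t_1=t_1)=\frac1D\,\mathbb E'\prod_{h=1}^l\big(1+\chi s_h\xi_{h\hat t_1}\big)\le\frac1D\big(1+2^lD^{-2}\big)+o(1). \tag{6}$$

Similarly, let $\hat s_1$ be the estimated type at the first position of task 1. By (3),

$$\mathbb E[\hat s_1s_1]=\sum_{S}\chi^{|S|}\,\mathbb E'\big[\hat s_1\,c_S(\xi)\,s^{S\triangle\{1\}}\big]\le2^lD^{-2}+o(1).$$

The only term to which Lemma 5 does not apply is $S=\{1\}$, and it vanishes because $c_{\{1\}}=0$. Since $2^l\le D$, Theorem 1 follows. □

### 5.4. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Conditions (2) and (5) imply $(1+\rho)^l\ge D^{1/2}$. Hence $1+\rho\ge2^{3/4}$ and $\rho/(1+\rho)>0.4$.

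By sign symmetry, the $c_S$ are orthogonal under $\mathbb P_0$. For $|S|\ge2$,

$$\mathbb E_0c_S^2=\frac1D+\frac{D-1}{D}\Big(-\frac1{D-1}\Big)^{|S|}\ge\frac1{2D}.$$

Suppose that $s,s'\in\{\pm1\}^l$ differ in $k\ge1$ positions. Then

$$\sum_{S:\,s^S\ne s'^S}\rho^{|S|}=\frac{(1+\rho)^l-(1+\rho)^{l-k}(1-\rho)^k}{2}\ge\rho(1+\rho)^{l-1}.$$

Removing the singletons gives $\mathbb E_0(L_s-L_{s'})^2\ge\frac2D\big(\rho(1+\rho)^{l-1}-l\big)$.

The densities are at most 2 on $\mathcal G$ and at most $2^l$ everywhere. By Lemma 1, for large $D$,

$$1-\mathbb E_0\sqrt{L_sL_{s'}}\ \ge\ \frac{\mathbb E_0(L_s-L_{s'})^2-4^l\alpha_0}{16}\ \ge\ \frac{(1+\rho)^l}{25D}. \tag{7}$$

Condition on the assignment and the true types. A candidate that is wrong on $k$ workers differs from the truth on at least $rk/l$ tasks. Apply Markov's inequality to the square root of its likelihood ratio. By (5), (7) and $l\le\log D$, it is at least as likely as the truth with probability at most $\exp(-k\log^2D/25)$.

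For $k\ge D^{-6}n$, there are $\binom nk\le(eD^6)^k$ such candidates. Summing over $k$ proves the first claim.

To estimate an answer, complement the ballots of the workers classified as malicious. Then choose uniformly among the alternatives approved by all $l$ ballots, if there are any.

With the true types, the correct answer survives with probability $((1+\chi)/2)^l$. Given this, each wrong alternative survives with probability at most $2^{-l}$. By Jensen's inequality, the success probability is at least

$$\frac{((1+\chi)/2)^l}{1+D2^{-l}}\ge\frac{(1+\chi)^l}{2D}.$$

Misclassified workers touch a fraction of at most $lD^{-6}$ of the tasks, which proves the second claim. □

**Proof of Corollary 1.** Regard the format as part of the observation. Inequality (7) then holds with an extra factor $1-D^{-4}$, so maximum likelihood again errs on at most $D^{-6}n$ workers. These touch a fraction of at most $lD^{-2}+o(1)$ of the binary tasks. With the true types, a majority of the corrected ballots errs with probability at most $e^{-\rho l/2}$.

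For hardness, treat the binary tasks as additional exceptional tasks and generate their ballots from $s^0$. Lemmas 3–5 still hold. When task 1 is binary, (6) holds with the prefactor $1/D$ replaced by $1/2$. □

### 5.5. Phase Transition

We now drop (2) and Assumption 1, and allow any $1\le K<D$ and $l,r\ge2$. Define the Kesten–Stigum parameter

$$T^*=\frac{\rho^2\,\hat l\,\hat r}{D-1}.$$

Put $\gamma=0$ if $K=D/2$. Otherwise put $\gamma=\chi\sqrt{\max(K,D-K)/\min(K,D-K)}$, and assume $\gamma<1$.

**Theorem 3.** *Consider the two-type crowd of Section 3.2.*

*(a) Suppose that $T^*>1$ and $0<\nu<(T^*-1)/\sqrt D$. As $m$ and then the number of iterations tend to infinity, belief propagation has accuracy at least*

$$\frac1D+\frac{D-1}{D}\cdot\frac{1-(1+\nu\sqrt D)/T^*}{1+(D-1)/(\rho\hat l)}.$$

*(b) Suppose that one of the following holds:*

- *(i) $\rho\hat r\big((1+\rho)^{\hat l}-1\big)<D-1$;*
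- *(ii) $T^*\le1$, $r\ge3$, and $(l-2)\rho\le(1-\gamma)\frac{r-2}{r-1}$.*

*Then the best accuracy of any estimator tends to $1/D$ as $m\to\infty$ and then $\nu\to0$.*

The proof is given in Appendix A.3.

Condition (i) holds when $r\le D/(1+\rho)^l$. Thus, for vanishing imbalance, the workload (5) is optimal up to the factor $\log^3D$.

For fixed $D,K,l$ and large $r$, the last inequality in (ii) follows from $T^*\le1$. For $K=D/2$, it suffices that $\hat r\ge(D-1)\hat l$. In these cases, $T^*=1$ is the exact transition for all estimators, and it is attained in polynomial time.

## 6. Conclusions

For nearly balanced two-type crowds, the workload needed for inference from $K$-approval votes grows with the number of alternatives. With few workers per task and a large workload, the transition is exactly $T^*=1$. With $K=D/2$, workers who are always right or always wrong, and about $\frac23\log_2D$ workers per task, the statistical transition falls to a workload of about $D^{1/3}$. Under Assumption 1, efficient algorithms still need about $D^{1/2}$.

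The lower bound does not reach the workload of about $D/l$ at which belief propagation succeeds. The reduction stops at $D^{1/2}$ because pairwise correlations of size $D^{-1/2}$ are simulated by ties, which must not percolate. Closing this range by a reduction, and treating $K\ne D/2$, remain open.

## Appendix A

### Appendix A.1. Proof of Lemma 1

First let all $lD$ entries of $\xi$ be independent uniform signs. Fix a layout and $y$. Then $G=\frac1D\sum_ag_a$, where $g_a$ depends only on column $a$ and has mean zero. Since the sets $S_I$ are distinct, for $w\ge3$,

$$|g_a|\le4l\,2^l\beta^{-l},\qquad \mathbb Eg_a^2\le\frac{16l^2\binom lw^2\beta^{-2l}}{|\mathcal F|}.$$

The construction gives $0\le w-2k\le l-2d\le11$. The central term of Vandermonde's sum is its largest term, so

$$\binom lw\le l^{11}\binom{2d}{2k}\le l^{12}\binom dk^2=l^{12}|\mathcal F|^2.$$

Hence $\mathbb Eg_a^2\le16l^8\,2^{3l/2}\beta^{-2l}$. By (2) and the choice of $\beta$, we have $2^{3l/2}\le D^{1-3\varepsilon/2}$ and $\beta^{-2l}\le D^{\varepsilon/3}$. For $w=2$, we have $|g_a|\le200rl^2/\beta\le D^{(1-\varepsilon)/2}$.

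In every case, both $|g_a|$ and $\mathbb Eg_a^2$ are at most $D^{1-\varepsilon}$ for large $D$. Bernstein's inequality gives $\mathbb P(|G|>1)\le2e^{-D^\varepsilon/3}$.

There are at most $l\cdot l!\cdot2^l$ choices of the layout and $y$. Conditioning all $l$ rows to be balanced yields $\mathbb P_0$ and multiplies probabilities by at most $(D+1)^l$. Both factors are $e^{O(\log^2D)}$, which proves the lemma. □

### Appendix A.2. Proof of Lemma 4

Event (A1) has probability $o(1)$. Outside it, at least $nr/2$ positions stay empty until Step 6, because at most $J$ positions of empty layouts are filled earlier. Consequently, each fill selects a given worker with conditional probability at most $2/n$.

Consider the conditional probability that one move ties a given ordered pair $(j,j')$. There are two cases.

- Both tied positions were empty. This contributes at most $4/n^2$.
- A pinned slot lands in a petal whose hub holds $j$, and the last position of that petal is filled by $j'$. At most $rl$ positions belong to tasks whose hub holds $j$. This contributes at most $(2l/n)(2/n)$.

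A given unordered pair is therefore tied with probability at most $10l/n^2$ per move. Condition on Steps 1 and 2, and stop after at most $J$ moves. Each move creates at most one tie, so for any $k$ distinct pairs,

$$\mathbb P(\text{all }k\text{ pairs are tied})\le J^k(10l/n^2)^k\le(10n)^{-k}. \tag{8}$$

Summing (8) over paths shows that two given distinct workers share a cluster with probability at most $1/(9n)$. Summing it over trees on $\Lambda$ vertices bounds the probability of (A3) by

$$\binom n\Lambda\Lambda^{\Lambda-2}(10n)^{1-\Lambda}\le10n(e/10)^\Lambda=o(1).$$

A given worker, or a worker of task 1, is a seed with probability at most $\nu+2rD^{-4}\le\sigma:=2D^{-3}$. By the path bound, it is pinned with probability at most $2\sigma$. Hence (A4) has probability at most $2l\sigma+O(1/n)$.

Checks of level 2 account for at most $2\alpha_2m=n/(200l)$ moves. Every other move can be charged to a slot of a pinned worker, with at most $l$ moves per slot. Thus (A2) forces at least $n/(300rl^2)$ pinned workers. By Markov's inequality, it has probability at most $600rl^2\sigma$.

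Finally, each equation read in Step 5 is accepted with probability at least $(3\Lambda)^{-3}$. With probability $1-o(1)$, every check reads at most $(3\Lambda)^3\log^2n$ equations. A name is used as a first index by at most $\Lambda rl$ checks, so each list is read $O(\log^{10}n)$ times. By the Chernoff bound, all lists contain at least $\log^{11}n$ equations with probability $1-o(1)$. So (A5) has probability $o(1)$.

The total is at most $1300rl^2D^{-3}+o(1)\le\frac12D^{-2}+o(1)$. □

### Appendix A.3. Proof of Theorem 3

**Lemma A1.** *Let an answer $t$ have law $\pi$. Observe a ballot with density $1+\theta\xi_t$, where $\theta$ is known, and let $\pi'$ be the posterior. Then*

$$\mathbb E\|\pi'\|^2\le(1+\theta^2)\|\pi\|^2.$$

**Proof.** Let $V_a=1+\theta\xi_a$ and $W=\sum_a\pi_aV_a$. By continuity, assume that the two possible values $\lambda_0,\lambda_1$ of $V_a$ are positive. Then $\mathbb E\|\pi'\|^2=\sum_a\pi_a^2H_a$, where $H_a=\mathbb E_0[V_a^2/W]$.

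Let $W'$ be the value of $W$ after swapping $V_a$ and $V_{a'}$. By exchangeability,

$$H_a-H_{a'}=-\frac{\pi_a-\pi_{a'}}2\,\mathbb E_0\frac{(V_a^2-V_{a'}^2)(V_a-V_{a'})}{WW'}.$$

So $H$ and $\pi$ are oppositely ordered. Chebyshev's sum inequality with weights $\pi$ gives $\sum_a\pi_a^2H_a\le\|\pi\|^2\sum_a\pi_aH_a$.

Now use $V_a^2=(\lambda_0+\lambda_1)V_a-\lambda_0\lambda_1$ and $\mathbb E_0[1/W]\ge1$. These give

$$\sum_a\pi_aH_a=\lambda_0+\lambda_1-\lambda_0\lambda_1\mathbb E_0\frac1W\le\mathbb E_0V_a^2=1+\theta^2.\qquad\square$$

A neighborhood of fixed depth is a tree with probability $1-o(1)$, and belief propagation computes exact posteriors on it. For a worker, let $\bar\theta$ be the posterior mean of $\chi s$ given its subtree. For a task, let $\pi$ be the posterior of its answer given its subtree. At each depth, define

$$u=\frac{\mathbb E\bar\theta^2}{\rho},\qquad \phi=\frac{D}{D-1}\,\mathbb E\Big\|\pi-\frac{\mathbf 1}D\Big\|^2.$$

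Both lie in $[0,1]$. Given a worker's subtree, its ballot on the parent task has density $1+\bar\theta\xi_t$. Given a task's subtree, the ballot of the parent worker has density $1+\chi sX$, where $X=\langle\pi,\xi\rangle$. Averaging also over the subtree, $\mathbb E_0X=0$ and $\mathbb E_0X^2=\phi$.

**Proof of (a).** At a task, let $Y=\sum_j\bar\theta_j\xi_j\in\mathbb R^D$, summed over its $\hat l$ children. By (1),

$$\mathbb E\langle\pi-\mathbf 1/D,Y\rangle=\mathbb EY_t=\hat l\rho u,\qquad \mathbb E\|Y\|^2=D\hat l\rho u+\frac{D}{D-1}\hat l(\hat l-1)\rho^2u^2.$$

At its parent worker, let $Y'=\sum_iX_i$, summed over the $\hat r$ children. Since $|X|\le\sqrt D$,

$$\mathbb E[sY']=\chi\hat r\phi,\qquad \mathbb EY'^2\le\hat r\phi(1+\nu\sqrt D)+\hat r(\hat r-1)\rho\phi^2.$$

Let $u'$ and $\phi'$ be the values at the next level up. The Cauchy–Schwarz inequality gives

$$\frac1\phi\le\frac{D-1}{\rho\hat l\,u}+1,\qquad \frac1{u'}\le\frac{1+\nu\sqrt D}{\rho\hat r\,\phi}+1.$$

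Therefore

$$\frac1{\phi'}\le\frac{1+\nu\sqrt D}{T^*}\cdot\frac1\phi+1+\frac{D-1}{\rho\hat l}.$$

The leaves have $u=\nu^2>0$, and the coefficient of $1/\phi$ is less than 1. Iterating bounds $\liminf\phi$ from below by the second fraction in the product in (a). The extra worker at the root can only help, and $\mathbb E\max_a\pi_a\ge\mathbb E\|\pi\|^2=\frac1D+\frac{D-1}D\phi$. □

**Proof of (b).** Reveal the certified workers and the answers of the tasks on the boundary of the tree. The remaining data are then irrelevant to the root. Applying Lemma A1 to each child gives

$$1+(D-1)\phi\le(1+\rho u)^{\hat l}. \tag{9}$$

For an uncertified worker, add the child tasks one at a time. Let $y$ be the current posterior mean of $s$, and let $x=\chi X$ for the next child. The new posterior mean is $y_+=(x+y)/(1+xy)$. The joint density of the data, relative to the product of its marginals, is $1+xy$.

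Take the expectations on the right below under that product, where $x$ and $y$ have mean zero. Since $1/(1+xy)\ge1-xy$,

$$1-\mathbb Ey_+^2=\mathbb E\frac{(1-x^2)(1-y^2)}{1+xy}\ge(1-\rho\phi)(1-\mathbb Ey^2)-\mathbb Ex^3\,\mathbb Ey^3.$$

The fraction is read as 0 when $xy=-1$. We have $|\mathbb Ey^3|\le\mathbb Ey^2$ and $|\mathbb Ex^3|\le\gamma\rho\phi$. The latter follows from symmetry if $K=D/2$, and from $|x|\le\gamma$ otherwise.

With $c=1-\gamma$, this yields $1-c\,\mathbb Ey_+^2\ge(1-c\rho\phi)(1-c\,\mathbb Ey^2)$. Together with (9), we obtain $u'\le\nu+\Psi(u)$, where

$$\Psi(u)=\frac1c\left[1-\Big(1-c\rho\min\Big\{1,\frac{(1+\rho u)^{\hat l}-1}{D-1}\Big\}\Big)^{\hat r}\right].$$

We claim that $\Psi(u)<u$ on $(0,1]$. Under (i), Bernoulli's inequality and convexity give

$$\Psi(u)\le u\,\frac{\rho\hat r\big((1+\rho)^{\hat l}-1\big)}{D-1}<u.$$

Under (ii), since $T^*\le1$, it suffices to show

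$$\frac{(1+\rho u)^{\hat l}-1}{\rho\hat l}<\frac{\hat r}{c}\Big(1-(1-cu)^{1/\hat r}\Big).$$

The coefficients of $u^k/k!$ on the two sides are $\prod_{j=1}^{k-1}\rho(\hat l-j)_+$ and $\prod_{j=1}^{k-1}c(j-1/\hat r)$. By (ii), each factor of the first is at most the corresponding factor of the second. For $k>\hat l$, the first product is zero and the second is positive. This proves the claim.

The function $\Psi$ is continuous and nondecreasing. Hence the limit superior $u_\infty$ over increasing depths satisfies $u_\infty\le\nu+\Psi(u_\infty)$, and so $u_\infty\to0$ as $\nu\to0$. By Lemma A1 at the root, the limiting accuracy is at most

$$\frac1D+\sqrt{\frac{(1+\rho u_\infty)^l-1}{D}},$$

which tends to $1/D$. □
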